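# A SHORT PROOF OF THE SPECTRAL BOUNDS FOR HELMHOLTZ KKT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the eigenvalue bounds of Kouri, Ridzal and Tuminaro for two block diagonal preconditioners in Helmholtz optimal control. We keep their hypotheses, notably stability of the discrete control-to-state map, and obtain their constants. All three inclusion intervals for the preconditioned system follow from one scalar identity, and both Schur complement estimates follow from one use of the Cauchy–Schwarz inequality. No eigenvalue perturbation theorem or earlier saddle-point result is needed. Under the same stability hypothesis, we also bound the spectrum for the unshifted preconditioner away from zero when the observation matrix is singular, a case in which the original intervals contain the origin.

## 1. Introduction and Motivation

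This paper revisits the analysis by Kouri, Ridzal and Tuminaro [6] of preconditioners for Karush–Kuhn–Tucker (KKT) systems in Helmholtz optimal control. In applications such as acoustic testing, the state operator is indefinite, and both controls and observations are confined to small regions. The analysis in [6] shows that the effect of the mesh and the wavenumber can nevertheless be tracked through a stability constant of the state equation.

The KKT matrix and the preconditioners in question are

$$
\mathcal A=\begin{pmatrix}C&0&K^*\\0&\beta R&L^*\\K&L&0\end{pmatrix},
\qquad
\mathcal P=\begin{pmatrix}C_\alpha&0&0\\0&\beta R&0\\0&0&QC_\alpha^{-1}Q^*\end{pmatrix},
\qquad C_\alpha=C+\alpha M. \tag{1.1}
$$

Here $K,Q\in\mathbb C^{m\times m}$ are invertible, $L\in\mathbb C^{m\times n}$ is arbitrary, and $\beta>0$. The mass matrices $M$ and $R$ are Hermitian positive definite, and the observation matrix $C$ is Hermitian positive semidefinite. We take $\alpha\ge0$, with $\alpha>0$ whenever $C$ is singular. As in [6], there are two settings.

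- *General case*: the blocks are otherwise unrestricted, and the preconditioner uses $Q=K$.
- *Idealized case*: $C=L=R=M$ and $\alpha=0$, and the preconditioner uses $Q=K-\imath\beta^{-1/2}M$.

The main result of [6] has three parts. Proposition 4.1 there encloses the spectrum of $\mathcal P^{-1}\mathcal A$, for any $Q$, in three intervals determined by the preconditioned Schur complement. Propositions 4.3 and 4.7 there bound that Schur complement in the two settings, assuming discrete stability. We prove all three parts. First, we show that an eigenvector makes a weighted average of one explicit polynomial vanish. The polynomial must then have a zero, and this gives the three intervals at once. Second, we write stability as a matrix inequality from which both Schur complement bounds can be read off. Third, as a supplement, we exclude a neighborhood of zero from the spectrum in the general case.

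We briefly review the closest work. The preconditioner with $Q=K$ comes from Rees, Dollar and Wathen [12], the perturbation of a singular observation matrix from Pearson, Stoll and Wathen [9], and the imaginary shift from Choi, Farhat, Murray and Saunders [3]. The proof of the intervals in [6] first replaces $C$ by $C_\alpha$ in $\mathcal A$ and appeals to an adaptation of [12, Prop. 3.2]. It then returns to $\mathcal A$ through eigenvalue inequalities for sums of Hermitian matrices. The two Schur complement bounds receive separate proofs, one by singular values of a product involving matrix square roots and one by estimates on an eigenpair. None of these steps is needed below.

Direct estimates from the saddle-point eigenvalue equations go back to Rusten and Winther [13]. The most economical version that we know is the proof of Theorem 4 in Bergamaschi and Bergamaschi [1]. It sets aside eigenvalues in the spectral range of the leading block, inverts the shifted block, and uses an auxiliary lemma on Rayleigh quotients of inverses to reach a scalar quadratic equation. That quadratic is the second factor in (4.1) below, so the scalar description of the eigenvalues is not new. Our contribution is its derivation. By keeping the linear factor, we avoid the case distinction, the shifted inverse and the auxiliary lemma. For exact blocks, (4.1) reduces to the cubic of Murphy, Golub and Wathen [8].

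Sections 2 and 3 fix the notation and hypotheses. Section 4 contains the complete proof of the results of [6]. Section 5 discusses singular observations and convergence rates.

## 2. Notation

For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. If $Y$ is positive definite, we write $\|v\|_Y^2=v^*Yv$. We use the Cauchy–Schwarz inequality in the form $|v^*w|\le\|v\|_{Y^{-1}}\|w\|_Y$. We also use the spectral theorem: $Y^{-1}X$ has real eigenvalues and a $Y$-orthonormal basis of eigenvectors. In particular, these eigenvalues lie in $[p,q]$ if and only if $pY\preceq X\preceq qY$.

## 3. The Discrete Helmholtz Control Problem

Let $\Omega$ be a bounded Lipschitz domain. The state equation has the operator $-\Delta-\kappa^2-\imath\gamma\kappa$. The impedance operator $\partial_\nu-\imath\delta\kappa$ acts on a part $\Gamma_2$ of the boundary, with Neumann or Dirichlet conditions elsewhere. The wavenumber is $\kappa=\omega/c$, where $\omega>0$, and the coefficients satisfy $c\ge c_0>0$, $0\le\gamma\le\gamma_1$ and $0\le\delta\le\delta_1$. The state is observed through a bounded linear map $\mathcal W$ from $L^2(\Omega)$ into a Hilbert space, with norm $C_{\rm obs}$.

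Fix a Galerkin space for the state, and let $v_h$ be the function with coefficient vector $v\in\mathbb C^m$. Then $K=A-\imath B$, and the Hermitian matrices $M,C,A,B$ are determined by

$$
\begin{aligned}
v^*Mv&=\int_\Omega|v_h|^2, & v^*Av&=\int_\Omega\big(|\nabla v_h|^2-\kappa^2|v_h|^2\big),\\
v^*Cv&=\|\mathcal Wv_h\|^2, & v^*Bv&=\int_\Omega\gamma\kappa|v_h|^2+\int_{\Gamma_2}\delta\kappa|v_h|^2 .
\end{aligned}
$$

The matrix $R$ is the Gram matrix of the control basis, and the discrete state equation is $Ku+Lz=0$.

Let $C_{\Gamma_2}$ be any constant such that $\int_{\Gamma_2}|v_h|^2\le C_{\Gamma_2}\int_\Omega|v_h|^2$ on the Galerkin space. The best such constant, which is the one used in [6], depends on that space but not on $\omega$ or $\beta$. The definitions give

$$
C\preceq C_{\rm obs}^2M,\qquad 0\preceq B\preceq bM,\qquad b:=\omega c_0^{-1}(\gamma_1+C_{\Gamma_2}\delta_1). \tag{3.1}
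$$

Our only further hypothesis is Assumption 3.4 of [6].

**Assumption 3.1** (Discrete Stability). *There is a constant $\tilde c=\tilde c(\omega)>0$ such that*

$$
\|K^{-1}Lz\|_M\le\tilde c\,\|z\|_R\qquad\forall\,z\in\mathbb C^n .
$$

## 4. Analysis of the Preconditioners

The Schur complement and its approximation are

$$
S=KC_\alpha^{-1}K^*+\beta^{-1}LR^{-1}L^*,\qquad \widehat S=QC_\alpha^{-1}Q^* .
$$

Let $0<\sigma_1\le\dots\le\sigma_m$ be the eigenvalues of $\widehat S^{-1}S$. Let $\lambda\ge0$ be the smallest eigenvalue of $M^{-1}C$, and put $\theta=\lambda/(\alpha+\lambda)$. Our first result contains [6, Prop. 4.1].

**Proposition 4.1.** *Let $\mathcal A$ and $\mathcal P$ be as in (1.1), with any invertible $Q$. For each eigenvalue $\mu$ of $\mathcal P^{-1}\mathcal A$, there are $t\in[\theta,1]$ and $s\in[\sigma_1,\sigma_m]$ such that*

$$
(\mu-t)(\mu^2-t\mu-s)=0. \tag{4.1}
$$

*Consequently, one of the following holds:*

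$$
\begin{aligned}
\frac{\lambda}{\alpha+\lambda}&\le\mu\le1,\\
\tfrac12\big(1+\sqrt{1+4\sigma_1}\big)-\frac{\alpha}{\alpha+\lambda}&\le\mu\le\tfrac12\big(1+\sqrt{1+4\sigma_m}\big),\\
\tfrac12\big(1-\sqrt{1+4\sigma_m}\big)-\frac{\alpha}{\alpha+\lambda}&\le\mu\le\tfrac12\big(1-\sqrt{1+4\sigma_1}\big).
\end{aligned} \tag{4.2}
$$

*Proof.* Put $H=\operatorname{diag}(C,\beta R)$, $G=\operatorname{diag}(C_\alpha,\beta R)$ and $J=(K\ \ L)$, so that $S=JG^{-1}J^*$. The eigenvalue $\mu$ is real, and an eigenvector $(x,y)$ satisfies

$$
J^*y=(\mu G-H)x,\qquad Jx=\mu\widehat Sy. \tag{4.3}
$$

Here $x\ne0$ because $J^*$ is injective. Expand $x=\sum_j\xi_je_j$ in a $G$-orthonormal basis with $He_j=t_jGe_j$. Each $t_j$ is either $1$ or $\lambda'/(\alpha+\lambda')$ for an eigenvalue $\lambda'$ of $M^{-1}C$, so $t_j\in[\theta,1]$. By (4.3),

$$
\begin{aligned}
y^*Sy&=\|J^*y\|_{G^{-1}}^2=\sum_j(\mu-t_j)^2|\xi_j|^2,\\
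\mu\,y^*\widehat Sy&=(J^*y)^*x=\sum_j(\mu-t_j)|\xi_j|^2 .
\end{aligned}
$$

Since $\sigma_1\widehat S\preceq S\preceq\sigma_m\widehat S$, we have $y^*Sy=s\,y^*\widehat Sy$ for some $s\in[\sigma_1,\sigma_m]$. Subtracting $s$ times the second line from $\mu$ times the first gives

$$
\sum_j(\mu-t_j)(\mu^2-t_j\mu-s)\,|\xi_j|^2=0 . \tag{4.4}
$$

Thus the left side of (4.1), as a function of $t$, is neither everywhere positive nor everywhere negative on $[\theta,1]$. By continuity it has a zero there.

Solving (4.1) gives $\mu=t$ or $\mu=\frac12(t\pm\sqrt{t^2+4s})$. If $t$ is raised to $1$, the square root increases by at most $1-t$. Each of the last two expressions therefore increases by an amount between $0$ and $1-t\le\alpha/(\alpha+\lambda)$. Together with $\sigma_1\le s\le\sigma_m$, this is (4.2). □

It remains to bound the $\sigma_i$. Both settings use the next inequality, which is an instance of the familiar fact that an operator and its adjoint have the same norm.

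**Lemma 4.2.** *Under Assumption 3.1,*

$$
LR^{-1}L^*\preceq(C_{\rm obs}^2+\alpha)\,\tilde c^{\,2}\,KC_\alpha^{-1}K^* . \tag{4.5}
$$

*Proof.* Given $y$, set $z=R^{-1}L^*y$, so that $\|z\|_R^2=y^*LR^{-1}L^*y$. Since $C_\alpha\preceq(C_{\rm obs}^2+\alpha)M$,

$$
\|z\|_R^2=(K^*y)^*K^{-1}Lz
\le\|K^*y\|_{C_\alpha^{-1}}\|K^{-1}Lz\|_{C_\alpha}
\le\|K^*y\|_{C_\alpha^{-1}}\,(C_{\rm obs}^2+\alpha)^{1/2}\,\tilde c\,\|z\|_R .
$$

Cancel $\|z\|_R$, if it is nonzero, and square. □

### 4.1. General Case

The following is [6, Prop. 4.3].

**Proposition 4.3.** *Let $Q=K$. Under Assumption 3.1,*

$$
1\le\sigma_i\le1+\frac1\beta(C_{\rm obs}^2+\alpha)\,\tilde c(\omega)^2,\qquad i=1,\dots,m. \tag{4.6}
$$

*Proof.* We have $\widehat S=KC_\alpha^{-1}K^*$ and $S-\widehat S=\beta^{-1}LR^{-1}L^*$. Hence (4.5) gives $0\preceq S-\widehat S\preceq\beta^{-1}(C_{\rm obs}^2+\alpha)\tilde c^{\,2}\widehat S$. □

### 4.2. Idealized Case

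The following is [6, Prop. 4.7].

**Proposition 4.4.** *Let $C=L=R=M$, $\alpha=0$ and $Q=K-\imath\beta^{-1/2}M$. Under Assumption 3.1, $Q$ is invertible and*

$$
\frac{1+\beta\tilde c(\omega)^{-2}}{1+\beta\tilde c(\omega)^{-2}+2\sqrt\beta\,\omega c_0^{-1}(\gamma_1+C_{\Gamma_2}\delta_1)}\le\sigma_i\le1,\qquad i=1,\dots,m. \tag{4.7}
$$

*Proof.* Since $C=M$, we may take $C_{\rm obs}=1$ in (4.5), which becomes $M\preceq\tilde c^{\,2}KM^{-1}K^*$. Thus $(\tilde c^{-2}+\beta^{-1})M\preceq S$. Multiplying out $QM^{-1}Q^*$ gives $\widehat S-S=\imath\beta^{-1/2}(K-K^*)=2\beta^{-1/2}B$. By (3.1),

$$
0\preceq\widehat S-S\preceq\frac{2b}{\sqrt\beta}\,M\preceq\frac{2\sqrt\beta\,b}{1+\beta\tilde c^{-2}}\,S .
$$

This shows that $\widehat S$, and hence $Q$, is invertible, and it gives (4.7). □

**Remark 4.5** (Mesh Independence). The constant $C_{\Gamma_2}$ may grow under mesh refinement. A uniform lower bound comes from the completion of squares of Pearson and Wathen [10]; see also [11, Prop. 4.4]. In the present setting it reads

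$$
2S-\widehat S=(K+\imath\beta^{-1/2}M)M^{-1}(K+\imath\beta^{-1/2}M)^*\succeq0,
$$

so $\sigma_i\ge\frac12$ for every mesh, $\omega$ and $\beta$.

## 5. Discussion of Singular Observations

The proof of the results of [6] is now complete. When $C$ is singular, however, the first interval in (4.2) is $[0,1]$, as observed in [6, Rem. 4.2]. The intervals alone then give no convergence rate. The equations (4.3) also supply the missing lower bound.

**Proposition 5.1.** *Let $Q=K$, let Assumption 3.1 hold, and put $\rho=\alpha\tilde c^{\,2}/\beta$. Any eigenvalue $\mu\in[0,1)$ of $\mathcal P^{-1}\mathcal A$ satisfies*

$$
(1-\mu)^2(1+\mu)\le\rho\mu . \tag{5.1}
$$

*Moreover, every eigenvalue satisfies*

$$
\frac1{2+\rho}\le|\mu|\le\frac12\Big(1+\sqrt{5+4\beta^{-1}(C_{\rm obs}^2+\alpha)\tilde c^{\,2}}\Big). \tag{5.2}
$$

*Proof.* Let $\mu\in[0,1)$, and write $x=(u,z)$ in (4.3). The identity $\mu\,y^*\widehat Sy=x^*(\mu G-H)x$ gives

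$$
E:=\mu\|y\|_{\widehat S}^2+(1-\mu)\beta\|z\|_R^2
=\mu\alpha\|u\|_M^2-(1-\mu)u^*Cu\le\mu\alpha\|u\|_M^2 . \tag{5.3}
$$

The second equation in (4.3) reads $u=-K^{-1}Lz+\mu C_\alpha^{-1}K^*y$. If $E$ were zero, then $z=0$ and $\mu y=0$, and hence $x=0$. Therefore $E>0$.

Now $\alpha M\preceq C_\alpha$ and $\|C_\alpha^{-1}K^*y\|_{C_\alpha}=\|y\|_{\widehat S}$. The formula for $u$, Assumption 3.1 and the Cauchy–Schwarz inequality in $\mathbb R^2$ yield

$$
\alpha\|u\|_M^2\le\Big(\sqrt{\rho\beta}\,\|z\|_R+\mu\|y\|_{\widehat S}\Big)^2\le\Big(\frac{\rho}{1-\mu}+\mu\Big)E .
$$

Inserting this in (5.3) and dividing by $E$ gives $1-\mu^2\le\rho\mu/(1-\mu)$, which is (5.1).

The left side of (5.1) is at least $1-2\mu$, so all nonnegative eigenvalues are at least $1/(2+\rho)$. Since $\sigma_1\ge1$, (4.2) shows that negative eigenvalues are at most $(1-\sqrt5)/2<-\frac12$. Finally, (4.1) gives $|\mu|\le\frac12(1+\sqrt{1+4\sigma_m})$, and (4.6) completes the proof. □

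**Remark 5.2** (Sharpness). Take $m=n=1$, $C=0$, $K=M=R=1$, $L=\tilde c$ and $\alpha>0$. Then

$$
\det(\mu\mathcal P-\mathcal A)=\beta\big[(1-\mu)^2(1+\mu)-\rho\mu\big],
$$

which changes sign on $(0,1)$. Thus equality occurs in (5.1) within the class of matrices (1.1) satisfying Assumption 3.1.

**Remark 5.3** (Convergence Rates). We recall the standard MINRES estimate [5, Sec. 3.1]. Suppose that $\max|\mu|/\min|\mu|\le\chi$, that $\mathcal P^{-1}$ is applied exactly, and that arithmetic is exact. Then the residuals obey

$$
\|r_{2k}\|_{\mathcal P^{-1}}\le2\Big(\frac{\chi-1}{\chi+1}\Big)^k\|r_0\|_{\mathcal P^{-1}} .
$$

In the general case, we may take for $\chi$ the ratio of the two bounds in (5.2). For fixed $\alpha$, $\beta$ and $C_{\rm obs}$, this is an increasing function of $\tilde c$ alone. The estimate is therefore mesh independent whenever $\tilde c$ is, and it improves with the wavenumber whenever $\tilde c(\omega)$ decreases. If $\alpha\le\beta$, as in the experiments of [6], then $|\mu|\ge1/(2+\tilde c^{\,2})$ uniformly in $\beta$.

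In the idealized case, Proposition 4.1 with $\theta=1$ and $\frac12\le\sigma_i\le1$ allows $\chi=(1+\sqrt5)/(\sqrt3-1)$ for all parameters.

**Remark 5.4** (Relation to Earlier Bounds). Lower bounds for the positive eigenvalues of general saddle-point matrices with a singular or indefinite leading block appear in [2, 4, 7]. In particular, a gap depending only on $\rho$ also follows from [7, Thm. 2], because $x^*Gx\le(1+\rho)x^*Hx$ on $\ker J$. The argument above is direct and uses the choice $Q=K$ to obtain the attained bound (5.1).

## 6. Conclusions

We have recovered the spectral bounds of [6], with their hypotheses and constants, from the identity (4.4) and the inequality (4.5). The proof uses only the spectral theorem, the intermediate value theorem and the Cauchy–Schwarz inequality. For $Q=K$ and a stable discretization, the same eigenvalue equations also give an explicit gap around zero, and hence a convergence estimate that remains valid for singular observation matrices.
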